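# ON THE DISCONTINUITIES OF OPTIMAL CONTROLS WITH A COST OF JUMPS AND OF SLOPE

Claude

*Autonomous unpublished manuscript*

## Abstract

A smooth control-affine problem with one bounded input and a free end-point is penalized by $\gamma_1$ times the number of jumps of the control plus $\gamma_2$ times its largest slope between jumps. The leading term of the extra cost is found when the prices tend to zero and $\gamma_1\gamma_2^{-2/3}$ has a finite positive limit. Along subsequences, the jumps then converge to the strongest switches of an unpenalized optimal control, strength being the absolute slope of the switching function. It is also proved that the $k$th strongest switch of any unpenalized optimal control has strength $O(k^{-3})$, and that $N\ge1$ jumps and a slope $S\ge N^2$ bring the cost within $O((NS)^{-2})$ of its minimum. These two bounds are uniform over bounded sets of initial states, and as uniform bounds they are sharp. No genericity and no structure of the optimal controls is assumed.

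## 1. Introduction

Let one bounded input act on the system

$$\dot x=f(t,x)+u\,g(t,x),\qquad x(0)=x_0\in\mathbb R^n,\qquad |u|\le1, \tag{1}$$

during a fixed time $T$, at the cost

$$J(u)=\int_0^T\{f_0(t,x)+u\,g_0(t,x)\}\,dt .$$

We assume that $f,g,f_0,g_0$ are $C^\infty$ and that $(x,f+ug)\le C(1+|x|^2)$. Then $J$ attains its minimum $V$ on the set $\mathcal U$ of measurable controls. We write $\mathcal O$ for the set of minimizers.

For a piecewise continuous control, let $N(u)$ be the number of its discontinuities and $S(u)$ its largest Lipschitz constant on an interval of continuity. Let $\Omega$ consist of the controls for which both are finite. Noussair [8] proved, for more general systems, that for $\gamma_1,\gamma_2>0$ the functional

$$I(u)=J(u)+\gamma_1N(u)+\gamma_2S(u) \tag{2}$$

has a minimizer in $\Omega$.

The two charges in (2) are of different kinds. Each jump is paid for separately, whereas a slope, once paid for, can be used everywhere. We ask *which jumps a minimizer of (2) buys when the prices are small, and how many jumps can be worth buying*. The answer involves

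$$V(N,S)=\inf\{J(u):u\in\Omega,\ N(u)\le N,\ S(u)\le S\}.$$

The difficulty is that smooth data do not give regular optimal controls. Sussmann [9] showed that every measurable control is time-optimal for some smooth single-input system. Agrachev and Sigalotti [4] bounded the number of arcs of short time-optimal trajectories in dimension three, under conditions on the Lie brackets. Boarotto and Sigalotti [5] proved that extremals of generic systems have only finitely iterated accumulations of switchings. For arbitrary systems they found relations which hold at the accumulation points. The closest work on penalization is that of Caponigro, Ghezzi, Piccoli and Trélat [6], who treat a total variation penalty and a terminal constraint. Their rate of convergence requires controllability, and an optimal control which has bounded variation or one sequence of switchings converging at a prescribed speed.

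We use instead a property which every $u\in\mathcal O$ turns out to have. Call a simple zero in $(0,T)$ of the switching function $\phi$ a *switch*, and call the value of $|\dot\phi|$ there its *strength*. Let $s_1(u)\ge s_2(u)\ge\cdots$ be the strengths. We prove the following.

(1) $s_k(u)\le Ck^{-3}$ (Theorem 3). The maximum principle alone gives only $Ck^{-1}$.

(2) For fixed $N$, $S^2\{V(N,S)-V\}$ tends to $\frac13\min_{\mathcal O}\sum_{k>N}s_k$ as $S\to\infty$. If $\gamma_2\to0$ and $\gamma_1\gamma_2^{-2/3}\to\kappa\in(0,\infty)$, the minimizers of (2) keep, along subsequences, exactly the $N$ strongest switches of some $u\in\mathcal O$. The pair $(u,N)$ minimizes an explicit expression (Theorem 6).

(3) $V(N,S)-V\le C(NS)^{-2}$ for $S\ge N^2\ge1$ (Theorem 7). For $\gamma_2\le1$ and $\gamma_1\ge\gamma_2^{7/8}$, a minimizer of (2) therefore has at most $C(\gamma_2^2/\gamma_1^3)^{1/5}$ jumps (Corollary 8). The comparison used in [8] gives $C/\gamma_1$.

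(4) The orders in (1) and (3) are attained by one polynomial system, with the initial state varying in a bounded set (Theorem 9 and Remark 1).

Two of our tools are classical. Lemma 1 combines Goh's transformation [7] with the variation formula for flows [3]. Lemma 2 adapts the second variation with respect to switching times of Agrachev and Gamkrelidze [1]; see [2] for a recent treatment of piecewise regular extremals. We need it for arcs whose neighbourhoods may be arbitrarily irregular.

## 2. Main results

The letters $C,c$ denote positive constants. They depend only on $T$, $n$, a ball containing all trajectories, and bounds for finitely many derivatives of the data near that ball. In particular they are uniform for bounded $x_0$.

By adjoining time and cost to the state, we write the problem as

$$\dot x=F(x)+uG(x),\qquad J=\psi(x(T)),\qquad x\in\mathbb R^d,$$

with $\psi$ linear. We may suppose that $F$ and $G$ have compact support. For any $u\in\mathcal U$, let $p$ solve $\dot p=-p(DF+uDG)$, $p(T)=-d\psi$.

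For a vector field $Y$ put $\langle Y\rangle=p\,Y(x)$. This is a Lipschitz function of $t$ with derivative $\langle[F,Y]\rangle+u\langle[G,Y]\rangle$, where $[X,Y]=DY\,X-DX\,Y$. Set

$$H=[F,G],\qquad \phi=\langle G\rangle,\qquad a=\langle[F,H]\rangle,\qquad b=\langle[G,H]\rangle .$$

Then $\dot\phi=\langle H\rangle$, and almost everywhere

$$\ddot\phi=a+ub,\qquad \dot a=c_0+uc_1,\qquad \dot b=c_1+uc_2, \tag{3}$$

with $c_0,c_1,c_2$ Lipschitz. The same $c_1$ occurs twice because $[F,[G,H]]=[G,[F,H]]$, by Jacobi's identity.

We recall two standard facts. Weak* convergence of controls implies uniform convergence of $x$ and $p$, hence of $\phi$ and $\dot\phi$. If $u\in\mathcal O$, the maximum principle gives $u=\operatorname{sgn}\phi$ almost everywhere on $\{\phi\ne0\}$.

**LEMMA 1.** *Let $u,v\in\mathcal U$ and $w(t)=\int_0^t(v-u)$, and suppose $w(T)=0$. Then, with $\phi$ and $b$ computed for $u$,*

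$$J(v)-J(u)=\int_0^T\big(\dot\phi\,w+\tfrac12bw^2\big)\,dt+Q(w)+O\Big(\int_0^T|w|^3\Big). \tag{4}$$

*Here $Q$ is a quadratic form on $L^2$, depending on $u$, with*

$$|Q(w)|\le C\sup_t\Big|\int_0^tw\Big|^2\le C\|w\|_2^2. \tag{5}$$

*If $w_0\in L^2$ has integral zero and is supported in an interval of length $\ell$, then*

$$|Q(w_0)|\le C\ell^2\|w_0\|_2^2. \tag{6}$$

**PROOF.** The curve $y(t)=e^{-w(t)G}(x_v(t))$ has the same end-points as $x_v$. It solves $\dot y=F_w(y)+uG(y)$, where, in the $C^1$ norm,

$$F_w=(e^{-wG})_*F=F-wH-\tfrac12w^2[G,H]+O(|w|^3).$$

Let $\Theta_t$ be the flow of $F+uG$ from time $t$ to time $T$. The curve $z(t)=\Theta_t(y(t))$ runs from $\bar x=x_u(T)$ to $x_v(T)$ along the field $X_t=(\Theta_t)_*(F_{w(t)}-F)$. Hence

$$J(v)-J(u)=\int_0^TX_t\psi(\bar x)\,dt+\iint_{s<t}X_sX_t\psi(z(s))\,ds\,dt .$$

The first integrand is $-\langle F_w-F\rangle=\dot\phi w+\frac12bw^2+O(|w|^3)$.

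Put $H_t=(\Theta_t)_*H$, $\xi(s)=H_s(\bar x)$ and $\eta(t)=d(H_t\psi)(\bar x)$. The functions $\xi,\eta$ and their Lipschitz constants are bounded by $C$. Since $|z(s)-\bar x|\le C\|w\|_1$, the second integrand is

$$w(s)w(t)\big\{\eta(t)\xi(s)+O(|w(s)|+|w(t)|+\|w\|_1)\big\}.$$

Hölder's inequality now gives (4), with

$$Q(w)=\iint_{s<t}\eta(t)\xi(s)\,w(s)w(t)\,ds\,dt .$$

If $\omega=\int_0^tw$ and $\zeta=\int_0^t\dot\xi\,\omega$, then $Q(w)=\int\eta\xi\,\omega\dot\omega-\int\eta\zeta\,\dot\omega$. Integrating both terms by parts gives (5).

On the support of $w_0$ the kernel of $Q$ is a constant plus $O(\ell)$. The constant contributes a multiple of $(\int w_0)^2=0$. The remainder is at most $C\ell\|w_0\|_1^2$, which gives (6). This proves Lemma 1.

**Definition.** Let $u\in\mathcal O$, and let $\Sigma(u)$ be its set of switches. By Rolle's theorem and the Lipschitz continuity of $\dot\phi$, only finitely many switches exceed a given positive strength. Thus the sequence $s_k(u)$ is well defined; if it is finite, we complete it by zeros. For a finite set $Z\subset[0,T]$ put

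$$\sigma(u,Z)=\sum_{\tau\in\Sigma(u)\setminus Z}|\dot\phi(\tau)| .$$

An *arc of sign* $e=\pm1$ is a maximal open interval on which $u=e$ almost everywhere. We write $b_e=b+ea$.

Each switch is the common end-point of two arcs of opposite signs. If $\tau\in(0,T)$ is an end-point of any arc, then $u$ is not almost everywhere $1$, nor almost everywhere $-1$, on any neighbourhood of $\tau$. In particular $\phi(\tau)=0$. On an arc $\Delta=(t_1,t_2)$ of sign $e$ we have $e\phi\ge0$ and $e\ddot\phi=b_e$. Therefore, if $0<t_1<t_2<T$,

$$|\dot\phi(t_1)|+|\dot\phi(t_2)|=-\int_\Delta b_e . \tag{7}$$

**LEMMA 2.** *Let $u\in\mathcal O$. Suppose that two arcs have disjoint closures, both contained in a subinterval of $(0,T)$ of length $\ell$. Then at least one of them, say $\Delta$ of sign $e$, satisfies*

$$\frac1{|\Delta|}\int_\Delta b_{-e}\ge-C\ell^2. \tag{8}$$

**PROOF.** Let the arcs be $\Delta_1,\Delta_2$, with signs $e_1,e_2$. Choose non-zero $\alpha_1,\alpha_2$ so that $w_0=\alpha_11_{\Delta_1}+\alpha_21_{\Delta_2}$ has integral zero. Choose $\delta>0$ so that the $\delta$-neighbourhoods of the four end-points are disjoint and lie in $(0,T)$.

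Let $\tau$ be one of these end-points, $U$ its neighbourhood, and $\beta$ the jump of $w_0$ at $\tau$. We claim that for small $\varepsilon>0$ there is a control $v$ on $U$ such that $v-u$ has one sign and

$$\int_U(v-u)=\varepsilon\beta,\qquad -\int_U\phi\,(v-u)\le\tfrac14\varepsilon^2\beta^2\big(|\dot\phi(\tau)|+C\delta\big). \tag{9}$$

By symmetry we may take $\beta>0$. There are two cases.

(I) $\phi\ge0$ on $U$. Then $\phi(1-u)=0$ almost everywhere on $U$, while $\int_U(1-u)>0$. We add to $u$ the appropriate small multiple of $1-u$.

(II) $\phi<0$ somewhere in $U$. Since $\phi(\tau)=0$, some component of $U\cap\{\phi<0\}$ has an end-point $\tau'\in U$, and $\phi(\tau')=0$. We change $u$ from $-1$ to $1$ on the subinterval of that component which adjoins $\tau'$ and has length $\varepsilon\beta/2$. The bound $|\phi(t)|\le|t-\tau'|\sup_U|\dot\phi|$ gives (9).

Make these four changes, and leave $u$ unaltered elsewhere. Then $w/\varepsilon$ is bounded by $\max|\alpha_i|$ and equals $w_0$ outside the four neighbourhoods. Also $\int\dot\phi w=-\int\phi(v-u)$. We divide (4) by $\varepsilon^2$, and let first $\varepsilon$ and then $\delta$ tend to zero. By optimality, (9), (7) and (6),

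$$0\le\sum_i\alpha_i^2\int_{\Delta_i}\big(\tfrac12b-\tfrac14b_{e_i}\big)+Q(w_0)\le\sum_i\alpha_i^2\int_{\Delta_i}\big(\tfrac14b_{-e_i}+C\ell^2\big).$$

One of the last two integrals is non-negative. This proves Lemma 2.

**THEOREM 3** (*Decay of the strengths*). *Let $u\in\mathcal O$. Among any ten switches in an interval of length $\ell$, one has strength at most $C\ell^3$. Consequently*

$$s_k(u)\le Ck^{-3},\qquad k=1,2,\dots. \tag{10}$$

**PROOF.** Let the switches be $t_1<\dots<t_{10}$; they need not be consecutive. The two arcs ending at $t_i$, $2\le i\le9$, lie in $[t_{i-1},t_{i+1}]$. Call such an arc *good* if it satisfies (8).

By Lemma 2, any two of these arcs which are not good have a common end-point. There are therefore at most two of them, with at most three end-points in all. So we can select $\tau_1<\dots<\tau_5$ among $t_2,\dots,t_9$ such that both arcs at each $\tau_i$ are good.

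We next find an almost monotone combination of $a$ and $b$. Freeze $c_0,c_1,c_2$ at $t_1$ and put

$$q(\nu,\theta)=c_0+(\nu+\theta)c_1+\nu\theta c_2 .$$

There is $\theta\in[-1,1]$ such that $q(\cdot,\theta)$ does not change sign on $[-1,1]$. Indeed, if $|c_1|\le|c_2|$, we choose $\theta$ with $c_1+\theta c_2=0$, and $q(\cdot,\theta)$ is constant. If $|c_1|>|c_2|$, the number $q(1,-1)=q(-1,1)$ lies between $q(-1,-1)$ and $q(1,1)$, so one of $\theta=\pm1$ will do. Put

$$R=a+\theta b=\frac{1+\theta}2\,b_{+1}-\frac{1-\theta}2\,b_{-1}. \tag{11}$$

By (3), $\dot R=q(u,\theta)+O(\ell)$ on $[t_1,t_{10}]$. Thus $R$ differs there from a monotone function by at most $C\ell^2$.

By (7), (8) and (11), the mean of $R$ is at most $C\ell^2$ on a good positive arc and at least $-C\ell^2$ on a good negative arc. Good arcs of both signs occur to the left of $\tau_2$, namely at $\tau_1$. They also occur to the right of $\tau_4$, at $\tau_5$. Since $R$ is almost monotone, it follows that

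$$|R|\le C\ell^2\quad\text{on }[\tau_2,\tau_4].$$

This interval contains both arcs at $\tau_3$. Let $\Delta$ be one of them whose sign $e$ satisfies $e\theta\ge0$. By (11) and (8),

$$\frac{1+|\theta|}2\int_\Delta b_e=e\int_\Delta R+\frac{1-|\theta|}2\int_\Delta b_{-e}\ge-C\ell^3 .$$

Now (7) gives $|\dot\phi(\tau_3)|\le C\ell^3$.

Finally, suppose $k\ge10$ and $s_k>0$. Some ten of the $k$ strongest switches lie in an interval of length at most $T/\lfloor(k-1)/9\rfloor$, and (10) follows. For $k<10$ it follows from $|\dot\phi|\le C$. This proves Theorem 3.

We now construct competitors in $\Omega$. Let $u\in\mathcal O$, let $Z\subset[0,T]$ be finite, and put $h=2/S$. For each component $K$ of $(0,T)\setminus Z$, extend $u|_K$ to the line by repeated even reflection in the end-points of $K$, and set

$$v_{Z,S}(t)=\frac1h\int_{-h/2}^{h/2}u(t-s)\,ds,\qquad t\in K .$$

At the remaining points take one-sided limits. Then $v_{Z,S}\in\Omega$, $N(v_{Z,S})\le|Z|$ and $S(v_{Z,S})\le S$.

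**LEMMA 4.** *For fixed $u\in\mathcal O$ and $Z$,*

$$\lim_{S\to\infty}S^2\{J(v_{Z,S})-V\}=\tfrac13\sigma(u,Z).$$

**PROOF.** The kernel $\rho(s)=(h/2-|s|)_+^2/(2h)$ satisfies

$$\rho''=h^{-1}1_{[-h/2,h/2]}-\delta_0,\qquad\int\rho=h^2/24,\qquad\int|\rho'|=h/4 .$$

On $K$ let $W=\rho*u$, using the reflected extension. Then $\ddot W=v_{Z,S}-u$, and by symmetry $\dot W$ vanishes at both ends of $K$. The function $w$ of Lemma 1 therefore vanishes at $T$, and on each $K$

$$w=\dot W=\rho'*u,\qquad|w|\le h/4,\qquad|W|\le h^2/24, \tag{12}$$

$$\int_K\dot\phi\,w=\big[\dot\phi\,W\big]_{\partial K}-\int_K\ddot\phi\,W. \tag{13}$$

Since $\int\rho'=0$ and translation is continuous in $L^2$, we have $\|w\|_2=o(h)$. Hence all terms on the right of (4) other than $\int\dot\phi w$ are $o(h^2)$.

As $h\to0$, $24h^{-2}W\to u$ boundedly and almost everywhere. At an end of $K$ where $\dot\phi\ne0$, the control equals the constant $\operatorname{sgn}\phi$ on a one-sided neighbourhood. Thus (13), multiplied by $24h^{-2}$, tends to

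$$\big[\,|\phi|'\,\big]_{\partial K}-\int_Ku\,\ddot\phi ,$$

where the derivatives are taken from inside $K$.

We have $\ddot\phi=0$ almost everywhere on $\{\phi=0\}$, and $u\ddot\phi=|\phi|''$ on each component of $K\cap\{\phi\neq0\}$. We integrate over these components and add; the sum converges absolutely by (10). The terms at $\partial K$ cancel, and each switch in $K$ is counted twice. Summing over $K$, we obtain

$$\int_0^T\dot\phi\,w=\frac{h^2}{12}\,\sigma(u,Z)+o(h^2).$$

Since $h^2/12=1/(3S^2)$, this proves Lemma 4.

**LEMMA 5.** *Let $u_j\in\Omega$ converge weak\* to $u\in\mathcal O$, with $S(u_j)\le S_j\to\infty$. Let $Z$ be a finite set, each neighbourhood of which contains the discontinuities of $u_j$ for all large $j$. Then*

$$\liminf S_j^2\{J(u_j)-V\}\ge\tfrac13\sigma(u,Z).$$

**PROOF.** Take finitely many switches $\tau_i\notin Z$ of $u$. For small $\delta$ the intervals $U_i=[\tau_i-\delta,\tau_i+\delta]$ are disjoint and lie in $(0,T)\setminus Z$. Moreover $u=e_i\operatorname{sgn}(t-\tau_i)$ on $U_i$, where $e_i=\operatorname{sgn}\dot\phi(\tau_i)$.

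Let $\hat u_j$ equal $u_j$ outside these intervals. On $U_i$ let it equal $e_i\operatorname{sgn}(t-\tau_{ij})$, with $\tau_{ij}$ chosen so that $\int_{U_i}\hat u_j=\int_{U_i}u_j$. Then $\tau_{ij}\to\tau_i$, and $\hat u_j\to u$ weak\*.

The function $w_j=\int_0^t(u_j-\hat u_j)$ vanishes outside the $U_i$, and $0\le e_iw_j\le4\delta$ on $U_i$. We apply (4) and (5) with $\hat u_j$ as the reference control. Since $J(\hat u_j)\ge V$,

$$J(u_j)-V\ge J(u_j)-J(\hat u_j)\ge\sum_i\big(|\dot\phi(\tau_i)|-C\delta-o(1)\big)\int_{U_i}|w_j| .$$

Move the origin of time to $\tau_{ij}$ and integrate by parts. For large $j$ the control $u_j$ is $S_j$-Lipschitz on $U_i$, so pairing $t$ with $-t$ gives

$$\int_{U_i}|w_j|=\int_{U_i}\big(|t|-e_i\,t\,u_j\big)\,dt\ge\int_0^{1/S_j}t\,(2-2S_jt)\,dt=\frac1{3S_j^2}.$$

We let $j\to\infty$, then $\delta\to0$, and then exhaust $\Sigma(u)\setminus Z$. This proves Lemma 5.

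**THEOREM 6** (*Selection of the jumps*). (a) *For each integer $N\ge0$,*

$$\lim_{S\to\infty}S^2\{V(N,S)-V\}=\frac13\min_{u\in\mathcal O}\sum_{k>N}s_k(u).$$

(b) *Let $(\gamma_1,\gamma_2)$ run through a sequence with $\gamma_2\to0$ and $\gamma_1\gamma_2^{-2/3}\to\kappa\in(0,\infty)$. Let $u_j$ be corresponding minimizers of $I$. Then*

$$\gamma_2^{-2/3}\{I(u_j)-V\}\to\min_{u\in\mathcal O,\ N\ge0}\Big\{\kappa N+\Big(\frac94\sum_{k>N}s_k(u)\Big)^{1/3}\Big\}. \tag{14}$$

*Every subsequence has a further subsequence along which, for some pair $(u,N)$ minimizing (14):*

(i) *$u_j\to u$ weak\* and $N(u_j)=N$;*

(ii) *the discontinuities of $u_j$ converge to the $N$ strongest switches of $u$, and $s_N(u)>s_{N+1}(u)$ if $N\ge1$;*

(iii) *$\gamma_2S(u_j)^3\to\frac23\sum_{k>N}s_k(u)$.*

**PROOF.** (a) Lemma 4, with $Z$ consisting of the $N$ strongest switches, bounds the upper limit by one third of the infimum over $\mathcal O$.

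Choose $S_j\to\infty$ realizing the lower limit, and controls $u_j$ admissible for $V(N,S_j)$ with $J(u_j)\le V(N,S_j)+S_j^{-3}$. Along a subsequence they converge weak\* to some $u\in\mathcal O$, and their discontinuities converge to a set $Z$ with $|Z|\le N$. By Lemma 5 the lower limit is at least $\frac13\sum_{k>N}s_k(u)$. This proves (a), including the attainment of the minimum.

(b) For $\sigma\ge0$,

$$\inf_{\lambda>0}\Big(\lambda+\frac\sigma{3\lambda^2}\Big)=\Big(\frac{9\sigma}4\Big)^{1/3},$$

and for $\sigma>0$ the only minimizer is given by $\lambda^3=2\sigma/3$. Let $\mu$ be the infimum of the expression in (14). Lemma 4 with $S=\lambda\gamma_2^{-1/3}$ shows that the upper limit of the left side of (14) is at most $\mu$.

It follows that $J(u_j)\to V$, and that $N(u_j)$ and $\gamma_2^{1/3}S(u_j)$ are bounded. From any subsequence we can extract one along which $u_j\to u\in\mathcal O$ weak\*, $N(u_j)=N$, the discontinuities converge to a set $Z$, and $\gamma_2^{1/3}S(u_j)\to\lambda$. Put $N'=|Z\cap\Sigma(u)|\le N$.

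We apply Lemma 5 with $S_j=\lambda'\gamma_2^{-1/3}$ and let $\lambda'$ decrease to $\lambda$. If $\lambda=0$ this forces $\sigma(u,Z)=0$, and the quotient below is read as zero. We obtain

$$\mu\ge\liminf\gamma_2^{-2/3}\{I(u_j)-V\}\ge\kappa N+\lambda+\frac{\sigma(u,Z)}{3\lambda^2}\ge\kappa N'+\Big(\frac94\sum_{k>N'}s_k(u)\Big)^{1/3}\ge\mu .$$

Equality holds throughout. Hence $N'=N$, the set $Z$ consists of $N$ switches of greatest total strength, and $\lambda^3=\frac23\sigma(u,Z)$.

Finally, suppose $N\ge1$ and $s_N=s_{N+1}$. Since $s_N>0$, the tail sums at $N-1,N,N+1$ form a non-constant arithmetic progression. The strict concavity of the cube root then contradicts the minimality of $N$. This proves Theorem 6.

In particular, in the regime (b) a junction with a singular arc is never a limit of jumps, however large the discontinuity of $u$ there. We next let the number of jumps grow with the slope.

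**THEOREM 7** (*Jumps and slope multiply*). *For all integers $N\ge0$ and all $S\ge1$,*

$$V(N,S)-V\le C\Big\{\frac1{(N+1)^2S^2}+\frac1{S^3}\Big\}. \tag{15}$$

**PROOF.** Fix $u\in\mathcal O$. With $Z$ empty, (4), (5), (12) and (13) give the bound $CS^{-2}$. We may therefore assume $N\ge10$. Put

$$m=\min\{\lfloor N/10\rfloor,\lfloor\sqrt S\rfloor\}.$$

Among the components of $(0,T)\cap\{\phi\ne0\}$, we *retain* the $m$ longest, those adjoining the $m$ strongest switches, and those having $0$ or $T$ as an end-point. Let $Z$ be the set of their end-points. Then $|Z|\le6m+4\le N$. We estimate (4) for $v=v_{Z,S}$.

On a component $(t_1,t_2)$ which is not retained, $u$ is constant, $|\phi^{(4)}|\le C$, and $\phi(t_1)=\phi(t_2)=0$. Comparison with the cubic Hermite interpolant gives

$$\int_{t_1}^{t_2}|\ddot\phi|\le C\big(|\dot\phi(t_1)|+|\dot\phi(t_2)|+(t_2-t_1)^3\big).$$

Here $t_2-t_1\le T/m$, and neither end is among the $m$ strongest switches. By (10), the sum of these integrals is at most $Cm^{-2}$.

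On the retained components $v=u$ and $w=0$. Let $K$ run through the other components of $(0,T)\setminus Z$, and put $\mu_K=\int_K|\ddot\phi|$. Since $\ddot\phi=0$ almost everywhere on $\{\phi=0\}$,

$$\sum_K\mu_K\le Cm^{-2}. \tag{16}$$

The function $\phi$ vanishes at both ends of $K$, so $|\dot\phi|\le\mu_K$ on $K$ by Rolle's theorem. From (12), (13) and (16),

$$\Big|\int_0^T\dot\phi\,w\Big|\le Ch^2m^{-2}.$$

Extend $a$ and $b$ from $K$ by the same reflections as $u$. They remain Lipschitz, and $r=a+ub$ is the reflected extension of $\ddot\phi$. Since $\int\rho'=0$,

$$b(t)w(t)=\int\rho'(s)\{a(t)+b(t)u(t-s)\}\,ds=(\rho'*r)(t)+O(h^2).$$

The kernel $|\rho'|$ is even, and $|r|$ is even about both ends of $K$. Hence $\int_K|\rho'|*|r|=h\mu_K/4$. Together with $|w|\le h/4$ and (16), this gives

$$\int_0^T|b|\,w^2\le Ch^2m^{-2}+Ch^3 .$$

By (12), $|\int_0^tw|\le Cmh^2$. So (5) gives $|Q(w)|\le Cm^2h^4\le Ch^3$. The remainder in (4) is also $O(h^3)$. Finally $m^{-2}\le C\{(N+1)^{-2}+S^{-1}\}$. This proves Theorem 7.

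**COROLLARY 8.** *Let $0<\gamma_2\le1$ and $\gamma_1\ge\gamma_2^{7/8}$, and put*

$$E=\min\{\gamma_2^{2/3},(\gamma_1\gamma_2)^{2/5}\}.$$

*Then every minimizer $u^*$ of $I$ satisfies*

$$I(u^*)-V\le CE,\qquad N(u^*)\le C(\gamma_2^2/\gamma_1^3)^{1/5},\qquad S(u^*)\le CE/\gamma_2 .$$

**PROOF.** Take $N=\lfloor E/\gamma_1\rfloor$ and $S=E/\gamma_2$. Since $E\ge\gamma_2^{3/4}$, we have $S\ge1$ and $S^{-3}\le E$. By the definition of $E$, the smaller of $\gamma_2^2E^{-2}$ and $\gamma_1^2\gamma_2^2E^{-4}$ equals $E$. Therefore

$$E/4\le(N+1)^{-2}S^{-2}\le E. \tag{17}$$

Theorem 7 gives the first inequality. The other two follow from $J(u^*)\ge V$.

**THEOREM 9** (*Sharpness*). *Consider the problem*

$$\dot x_1=u,\quad\dot x_2=x_1,\quad\dot x_3=0,\quad x(0)=(0,0,L^{-2}),\qquad J=\int_0^1(x_2^2+x_2x_3u)\,dt. \tag{18}$$

*There are absolute constants $M\ge1$ and $c>0$ such that, if $N\ge0$ is an integer and $L=M(N+1)$, then*

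$$V(N,S)-V\ge\frac c{(N+1)^2(N+1+S)^2}\qquad\text{for all }S\ge0. \tag{19}$$

**PROOF.** Put $s=Lt$ and $Y=L^2x_2$. Then

$$Y''=u,\qquad Y(0)=Y'(0)=0,\qquad L^5J=\tilde J(u):=\int_0^LY(Y+u)\,ds .$$

We take $M$ to be a multiple of $\pi$. The control $\cos2s$ then shows that $\min\tilde J\le-L/32$.

Let $u$ be admissible for $V(N,S)$. In the variable $s$ its slope is at most $\Lambda=1+S/L$. It suffices to prove

$$\tilde J(u)-\min\tilde J\ge cL\Lambda^{-2}, \tag{20}$$

because $L^{-4}\Lambda^{-2}=L^{-2}(L+S)^{-2}$. We may assume $\tilde J(u)\le-L/64$, since otherwise (20) is immediate. Then $\|Y\|_2^2\le-\int Yu$, and so

$$\|Y\|_2\le\sqrt L,\qquad\int(Y+u)u=\|Y+u\|_2^2-\tilde J(u)\ge L/64. \tag{21}$$

We shall approximate $u$ by a smooth function $z$ whose second derivative vanishes wherever $|u|$ is close to $1$.

Fix $\delta\in(0,\frac14)$ and put $r=\delta/\Lambda$. Let $D$ consist of $0$, $L$ and the discontinuities of $u$, and let $D'$ be its open $2r$-neighbourhood. Call a component of $\{s\in(0,L)\setminus D:|u(s)|>1-2\delta\}$ a *plateau*. Let $B$ be the union of $D'$ and the plateaus which meet $D'$.

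Put $y=0$ on $B$ and outside $[0,L]$. Elsewhere let $y$ be the truncation of $u$ to $[-1+2\delta,1-2\delta]$. Let $z$ be the convolution of $y$ with a standard mollifier supported in $(-r,r)$. Then $|z|\le1$, $|z''|\le Cr^{-2}$, and $z$ vanishes near $0$ and $L$.

Suppose $|u(s)|>1-\delta$. If $s$ is at distance less than $r$ from $D$, then $(s-r,s+r)\subset D'$. Otherwise that interval lies in one plateau. In both cases $y$ is constant on it. Thus

$$z''=0\quad\text{wherever }|u|>1-\delta. \tag{22}$$

On a plateau of length $\lambda$, the function $Y''$ has one sign and modulus at least $\frac12$. Integrating twice by parts against a bump function shows that $\int Y^2\ge c\lambda^5$ over the plateau. By (21), the fifth powers of the lengths of the plateaus have sum at most $CL$.

At most $2(N+2)$ plateaus meet $D'$ without lying in it. By Hölder's inequality their total length is at most $C(N+1)^{4/5}L^{1/5}$. The $r$-neighbourhood of $B$ therefore has measure at most $CLM^{-4/5}$, with $C$ absolute. Outside this neighbourhood $|z-u|\le3\delta$. We now fix $\delta$ small and $M$ large so that $\|z-u\|_2\le\sqrt L/256$. Then (21) gives

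$$\int(Y+u)z\ge L/128 .$$

Take $\theta=c\Lambda^{-2}$, with $c$ so small that $\theta\le1/128$ and $\theta|z''|\le\delta$. By (22), the control $v=u-\theta z''$ satisfies $|v|\le1$. Its trajectory is $Y-\theta z$, and integration by parts gives

$$\tilde J(v)-\tilde J(u)=-2\theta\int(Y+u)z+\theta^2\int(z^2-z'^2)\le-\frac{\theta L}{128}.$$

This gives (20) and proves Theorem 9.

**Remark 1.** The initial states in (18) are bounded, so (10), (15) and Corollary 8 hold for this family with common constants. By (19), the bound (15) has the exact order for $S\ge(N+1)^2$. The same family attains the following orders.

I. *Strengths.* By (19) and Theorem 6(a), every $u\in\mathcal O$ has $\sum_{k>N}s_k\ge c(N+1)^{-2}$. By (10), the terms with $k$ beyond a large fixed multiple of $N+1$ contribute at most half of this lower bound. Hence $s_{N+1}\ge c(N+1)^{-3}$.

II. *Cost.* Take $\gamma_1,\gamma_2,N,S$ as in Corollary 8 and its proof, so that $N+1\le2S$, and let $L=M(N+1)$. A control with more than $N$ jumps, or with slope above $S$, pays a penalty of at least $E$. Any other control has $J-V\ge cE$, by (19) and (17). Thus $\min I-V\ge cE$.

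III. *Number of jumps.* In the range of Corollary 8, suppose that $P=(\gamma_2^2/\gamma_1^3)^{1/5}\ge1/\lambda$, where $\lambda$ is a small absolute constant. Take $N=\lfloor\lambda P\rfloor$ and $L=M(N+1)$. A minimizer of $I$ has slope at most $CE/\gamma_2$. If it had at most $N$ jumps, (19) would give $J-V\ge c\lambda^{-2}E$, contrary to Corollary 8. So every minimizer has more than $\lambda P$ jumps.

**Remark 2.** Theorem 3 fails for extremals which are not optimal. Take $\dot x=u$, $x(0)=0$ and $J=-\int_0^Tx^2$, and put $r=T/(2k+1)$. The control which starts at $1$ and changes sign at $r,3r,\dots,(2k-1)r$ satisfies the maximum principle. It has $k$ switches, each of strength $2r$.

**Remark 3.** The estimate (10) extends to controls which steer (1) to a boundary point of the set $\mathcal R\subset\mathbb R^n$ reachable at time $T$. *For such a control there is an adjoint solution with $|p(T)|=1$ which satisfies the maximum principle and whose switching function satisfies (10).*

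To see this, first allow a nonlinear smooth $\psi$ in Lemma 1. Its Hessian enters $Q$ only through $\frac12D^2\psi(\int w\xi,\int w\xi)$. In Lemma 2 take $d+2$ arcs with disjoint closures, and choose the $\alpha_i$, not all zero, so that $\int w_0=0$ and $\int w_0\xi=0$. The remainder in (4) disappears in the limit $\varepsilon\to0$. So one of the arcs satisfies (8), with a constant depending on $\psi$ only through $|d\psi(\bar x)|$. At most $2d+2$ arcs now fail to be good, and Theorem 3 holds with $4d+11$ in place of ten.

Next choose smooth functions $\chi_j$ converging uniformly to $\int_0^tu$. Let $\varepsilon_j\to0$ so fast that the functions $\varepsilon_j(y-\chi_j(t))^2$ of $(t,y)$ tend to zero locally in $C^\infty$. Choose $z_j\notin\mathcal R$ within $\varepsilon_j^2$ of $x_u(T)$. Adjoin the state $y=\int_0^tv$, and let $u_j$ minimize

$$|x_v(T)-z_j|+\varepsilon_j\int_0^T(y-\chi_j)^2\,dt .$$

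The terminal cost is smooth near the compact set $\mathcal R$ and has a unit gradient. Thus (10) holds for $u_j$, uniformly in $j$. Comparison with $u$ shows that $u_j\to u$ weak\*. Along a subsequence the adjoint solutions converge, and the switching functions converge in $C^1$. The maximum principle passes to the limit. Each simple zero of the limit is a limit of simple zeros with converging strengths, so (10) passes to the limit as well.

**Remark 4.** For $S$ of smaller order than $N^2$, the bounds (15) and (19) do not match. We have not determined whether the term $S^{-3}$ in (15) can be replaced by $S^{-4}$, which is the smallest power of $S$ that (19) permits.
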